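\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bN}{\beta_{\mathcal N}}
\newcommand{\bP}{\beta_{\mathcal P}}
\newcommand{\bA}{\beta_{\mathcal A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily The optimal bias of compositions of under-relaxed
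nonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A fixed point of the cyclic composition of $m$ nonexpansive operators,
each under-relaxed by a parameter $\eps$, is a fixed point of their
average up to a residual of order $\eps$. We determine how far this
residual can be reduced by composing the operators along an arbitrary
word, with arbitrary relaxation parameters in $[\eps,1[$. Relative to
the inconsistency of the family, the best worst-case residual is
asymptotic to $\eps\sqrt{(m+1)/12}$ for nonexpansive operators, and to
$\eps\sqrt{(m-2)/48}$ for projectors onto closed convex sets. For
projectors onto affine subspaces, its exact order is $(m-2)\eps^2$.
\end{abstract}

\section{Introduction}

The fixed points of an average of nonexpansive operators are often
sought by methods which store a single vector and activate one operator
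at a time. When the operators have no common fixed point, these methods
are biased, and the usual remedy is to shorten their steps. The object
of this paper is to find the least bias compatible with a given step
length. Our setting is the following.

\begin{assumption}
\label{h:1}
$\HH$ is a real Hilbert space, $m\geq 2$, $I=\{1,\ldots,m\}$, and
$(T_i)_{i\in I}$ are nonexpansive operators from $\HH$ to $\HH$ whose
average $T=(1/m)\sum_{i\in I}T_i$ has a fixed point $z$. We set
$A_i=\Id-T_i$, $A=\Id-T$, and
\begin{equation}
b_i=A_iz,\qquad\sigma^2=\frac1m\sum_{i\in I}\|b_i\|^2.
\end{equation}
\end{assumption}

The nonexpansiveness of $T_i$ amounts to
\begin{equation}
\label{e:coco}
(\forall x\in\HH)(\forall y\in\HH)\quad
\|A_ix-A_iy\|^2\leq 2\scal{x-y}{A_ix-A_iy}.
\end{equation}
Summing over $i$ shows that the vectors $b_i$ do not depend on the
choice of $z\in\Fix T$. Thus $\sigma$ measures the inconsistency of the
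family, and it vanishes exactly when there is a common fixed point. If
each $T_i$ is the projector onto a closed convex set $C_i$, then
$\Fix T$ is the set of minimizers of $(1/m)\sum_{i\in I}d_{C_i}^2$ and
$\sigma^2$ is the minimum value.

Baillon, Combettes, and Cominetti \cite{BCC} studied the compositions
\begin{equation}
\label{e:cyclic}
R^\eps=(\Id-\eps A_m)\circ\cdots\circ(\Id-\eps A_1),
\end{equation}
following work on projectors in \cite{BE,CEG,DP}. They proved that the
weak cluster points, as $\eps\to0$, of a bounded curve
$x^\eps\in\Fix R^\eps$ lie in $\Fix T$. The curve itself may fail to
converge \cite{CRW}, but the proof of \cite[Theorem~2.8]{BCC} gives
$\|x^\eps-Tx^\eps\|=O(\eps)$; see \cite{Sol} for a similar estimate for
incremental gradient methods. It is also shown in
\cite[Section~3]{BCC} that the iterates of $R^\eps$ follow the flow of
$-A$, each evaluation of an operator accounting for a time $\eps$.
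Accuracy is therefore obtained at the expense of speed. Now,
\eqref{e:cyclic} is only one of many ways to compose the operators, and
one may ask how close to $\Fix T$ the others can come without taking
shorter steps.

\begin{definition}
A \emph{sweep} is a nonempty finite sequence
$S=(i_j,\lambda_j)_{1\leq j\leq N}$ in $I\times\left]0,1\right[$. It is
an \emph{$\eps$-sweep} if $\min_j\lambda_j\geq\eps$. We set
\begin{equation}
R_S=(\Id-\lambda_NA_{i_N})\circ\cdots\circ(\Id-\lambda_1A_{i_1}).
\end{equation}
Let $\mathcal C$ be a class of families satisfying
Assumption~\ref{h:1}, with $m$ fixed and $\HH$ arbitrary. The
\emph{bias} $\beta_{\mathcal C}(S)\in[0,+\infty]$ is the infimum of the
real numbers $\beta\geq0$ such that, for every family in $\mathcal C$,
\begin{equation}
(\forall x\in\Fix R_S)\quad\|x-Tx\|\leq\beta\sigma.
\end{equation}
The \emph{optimal bias} $\beta_{\mathcal C}(\eps)$ is the infimum of
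$\beta_{\mathcal C}(S)$ over all $\eps$-sweeps, of any length.
\end{definition}

We consider the class $\mathcal N$ of all families, the class
$\mathcal P$ of families of projectors onto closed convex sets, and the
class $\mathcal A$ of families of projectors onto closed affine
subspaces. In each of them, the bias of \eqref{e:cyclic} is
asymptotically at least $m\eps/(2\pi)$ (Example~\ref{ex:cyclic}).

The closest results that we know come from two areas. The first is the
study of shuffled gradient methods. For smooth strongly convex sums,
drawing a new random permutation at each pass leads to a
root-mean-square error of order $\sqrt m\,\eps$ \cite{MKR}, and
reversing every other pass is beneficial for quadratic functions
\cite{RLP}. Our sweeps borrow both devices, in deterministic form.
Lower bounds valid for all choices of permutations appear in
\cite{CLY,RLP}. They concern passes in which each function is used
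once, with a common step size, and they do not identify optimal
constants. The second area is that of splitting methods for evolution
equations, where symmetric compositions have order two \cite{Str} and
compositions with positive steps cannot have order three
\cite{She,Suz}. This barrier bears on the approximation of the whole
flow by a fixed formula. Here only the fixed points need be accurate,
and the word may depend on $\eps$ and be arbitrarily long, so that lower
bounds cannot be read from a Taylor expansion.

In Section~\ref{s2} we prove that
\begin{equation}
\label{e:main1}
\lim_{\eps\to0}\frac{\bN(\eps)}{\eps}=\sqrt{\frac{m+1}{12}}.
\end{equation}
The main tool is a sharp inequality for polygonal paths whose edges
have the directions of the vertices of a regular simplex.
Section~\ref{s3} is devoted to projectors. We show there that
\begin{equation}
\label{e:main2}
\lim_{\eps\to0}\frac{\bP(\eps)}{\eps}=\sqrt{\frac{m-2}{48}},
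\end{equation}
and that, for $\eps$ small, $\bA(\eps)$ lies between two positive
absolute multiples of $(m-2)\eps^2$. The exact constant in this last
case is not determined. In particular, a sweep with zero bias in
$\mathcal P$, or in $\mathcal A$, exists if and only if $m=2$.

\medskip
\noindent{\bfseries Notation.}
We write $P_C$ for the projector onto $C$ and $B(x;\rho)$ for a closed
ball. Throughout, $V$ is a Euclidean space of dimension $m-1$ and
$(v_i)_{i\in I}$ are unit vectors in $V$ such that
$\scal{v_i}{v_k}=-1/(m-1)$ for $i\neq k$; thus $\sum_iv_i=0$. The
projector onto $v_i^\perp$ in $V$ is $Q_i$. Every $\xi\in V$ can be
written as $\sum_ku_kv_k$, where the \emph{coordinates} $u_k$ are
unique up to a common additive constant. If $\bar u_J$ denotes the mean
of $(u_k)_{k\in J}$, then
$\scal{\xi}{v_i}=u_i-\bar u_{I\smallsetminus\{i\}}$ and
\begin{equation}
\label{e:norms}
\|\xi\|^2=\frac{m}{m-1}\sum_{k\in I}(u_k-\bar u_I)^2,\qquad
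\|Q_i\xi\|^2=\frac{m}{m-1}\sum_{k\neq i}
(u_k-\bar u_{I\smallsetminus\{i\}})^2.
\end{equation}
Finally, $\gamma_0=\sqrt{(m+1)/12}$ and $\gamma_1=\sqrt{(m-2)/12}$.

\section{Optimal bias for general families of operators}
\label{s2}

We begin with the cyclic composition, which serves as a benchmark.

\begin{example}
\label{ex:cyclic}
Let $\HH=\mathbb C$, let $\omega=\exp(2\pi\sqrt{-1}/m)$, and let $T_i$
be the projector onto $\{\omega^i\}$. Then $T=0$ and $\sigma=1$. Set
$x=\eps\omega/(\omega-1+\eps)$. Since $\Id-\eps A_i$ maps
$\omega^{i-1}x$ to $\omega^ix$, we have $x\in\Fix R^\eps$. Moreover,
$|x-Tx|/\eps\to1/(2\sin(\pi/m))\geq m/(2\pi)$ as $\eps\to0$.
\end{example}

\subsection{Symmetrized sweeps}

A \emph{pattern} is a nonempty finite sequence
$(i_j,\alpha_j)_{1\leq j\leq N}$ in $I\times\left[1,+\infty\right[$
such that $\sum_{j\colon i_j=i}\alpha_j$ does not depend on $i\in I$.
For $\eps$ small, it generates the $\eps$-sweep
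$(i_j,\eps\alpha_j)_{1\leq j\leq N}$. In this subsection, the threshold
on $\eps$ and the constants in $O(\cdot)$ depend on the pattern only.

\begin{lemma}
\label{l:exp}
Suppose that Assumption~\ref{h:1} holds. Let $S$ be the $\eps$-sweep
generated by a pattern $(i_j,\alpha_j)_{1\leq j\leq N}$, let
$x_0=x\in\Fix R_S$, and set
$x_j=x_{j-1}-\eps\alpha_jA_{i_j}x_{j-1}$. Then
\begin{equation}
\label{e:res}
\Big(\sum_j\alpha_j\Big)Ax=\sum_j\alpha_j(x-x_{j-1})
+\sum_j\alpha_j(T_{i_j}x_{j-1}-T_{i_j}x)
\end{equation}
and, for $\eps$ small, every $i\in I$, and every $j\in\{0,\ldots,N\}$,
\begin{equation}
\label{e:exp}
A_ix_j=b_i+O(\eps\sigma),\qquad
x_j=x-\eps\sum_{l\leq j}\alpha_lb_{i_l}+O(\eps^2\sigma).
\end{equation}
\end{lemma}
\begin{proof}
Since $x_N=x_0$, we have $\sum_j\alpha_jA_{i_j}x_{j-1}=0$. Subtracting
this from $\sum_j\alpha_jA_{i_j}x=(\sum_j\alpha_j)Ax$ gives
\eqref{e:res}. Now set $\rho=\max_i\|A_ix\|$. The operators $A_i$ are
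$2$-Lipschitz, so that
$\|x_j-x\|\leq(1+2\eps\alpha_j)\|x_{j-1}-x\|+\eps\alpha_j\rho$. Hence
$x_j-x=O(\eps\rho)$. The vectors $g_j=A_{i_j}x_{j-1}-b_{i_j}$ satisfy
$\sum_j\alpha_jg_j=0$, and \eqref{e:coco} yields
\begin{equation}
\sum_j\alpha_j\|g_j\|^2\leq2\sum_j\alpha_j\scal{x_{j-1}-z}{g_j}
=2\sum_j\alpha_j\scal{x_{j-1}-x}{g_j}.
\end{equation}
By Cauchy--Schwarz, $g_j=O(\eps\rho)$. As every index occurs in the
pattern, $A_ix_j=b_i+O(\eps\rho)$ for all $i$ and $j$. In particular
$\rho\leq\sqrt m\,\sigma+O(\eps\rho)$, whence $\rho=O(\sigma)$. This
proves the first estimate in \eqref{e:exp}, and the second follows by
summation.
\end{proof}

The \emph{symmetrization} of a pattern $(i_j,\alpha_j)_j$ is the
concatenation, in any order, of the $m!$ blocks
$(\pi(i_j),\alpha_j)_j$, where $\pi$ runs through the permutations of
$I$. Its bias is controlled by a closed polygonal path in $V$.

\begin{proposition}
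\label{p:sym}
Let $(i_j,\alpha_j)_{1\leq j\leq N}$ be a pattern and let $S^\eps$ be
the $\eps$-sweep generated by its symmetrization. Set
$\xi_j=\sum_{l\leq j}\alpha_lv_{i_l}$ and
$\omega_j=\alpha_j/\sum_l\alpha_l$. Then
\begin{equation}
\label{e:sym}
\bN(S^\eps)\leq\eps\sum_j\omega_j\|\xi_{j-1}\|+O(\eps^2),\qquad
\bP(S^\eps)\leq\frac\eps2\sum_j\omega_j\|Q_{i_j}\xi_{j-1}\|+O(\eps^2).
\end{equation}
\end{proposition}
\begin{proof}
Since $\sum_ib_i=0$, each permutation $\pi$ defines a linear operator
$B_\pi\colon V\to\HH$ by $B_\pi v_i=b_{\pi(i)}$. Let $\mathsf E$ denote
the mean over $\pi$. Then $\mathsf E\,b_{\pi(i)}=0$ and
$\mathsf E\scal{b_{\pi(i)}}{b_{\pi(k)}}=\sigma^2\scal{v_i}{v_k}$.
Therefore
\begin{equation}
\label{e:mean}
(\forall\xi\in V)\quad\mathsf EB_\pi\xi=0\quad\text{and}\quad
\mathsf E\|B_\pi\xi\|\leq\big(\mathsf E\|B_\pi\xi\|^2\big)^{1/2}
=\sigma\|\xi\|.
\end{equation}
Let $x\in\Fix R_{S^\eps}$, and let $y_{\pi,j}$ be the point of its
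cycle to which the $j$th step of the block $\pi$ is applied. In
\eqref{e:exp}, each completed block contributes a multiple of
$\sum_ib_i=0$. Hence
$y_{\pi,j}=x-\eps B_\pi\xi_{j-1}+O(\eps^2\sigma)$, and we derive from
\eqref{e:res} and \eqref{e:mean} that
\begin{equation}
\label{e:res2}
Ax=\sum_j\omega_j\,\mathsf E\big(T_{\pi(i_j)}y_{\pi,j}
-T_{\pi(i_j)}x\big)+O(\eps^2\sigma).
\end{equation}
The first bound follows from nonexpansiveness and \eqref{e:mean}.

Now suppose that the operators are projectors. Fix $\pi$ and $j$, write
$P=T_{\pi(i_j)}$ and $y=y_{\pi,j}$, and set
$\hat y=y+\eps\scal{\xi_{j-1}}{v_{i_j}}(y-Py)$. For $\eps$ small,
$\hat y$ lies on the ray from $Py$ through $y$, so that $P\hat y=Py$.
By \eqref{e:exp},
$\hat y=x-\eps B_\pi Q_{i_j}\xi_{j-1}+O(\eps^2\sigma)$. Since $2P-\Id$
is nonexpansive,
\begin{equation}
Py-Px=\tfrac12(\hat y-x)+r,\quad\text{where}\quad
\|r\|\leq\tfrac12\|\hat y-x\|.
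\end{equation}
We insert this in \eqref{e:res2} and use \eqref{e:mean} again to obtain
the second bound.
\end{proof}

The path $(\xi_j)_j$ must start and end at the origin. In the next
example, it spends most of its time turning around the origin at
constant distance.

\begin{example}
\label{ex:opt}
Consider the pattern which runs $q+2$ times through $1,\ldots,m$. The
index $i$ has weight $1+(i-1)/m$ in the first round, weight $1$ in the
$q$ middle rounds, and weight $2-(i-1)/m$ in the last round. If step
$j$ belongs to a middle round, the coordinates of $\xi_{j-1}$, once
sorted, form an arithmetic progression with difference $1/m$, whose
smallest term has index $i_j$. For $n$ consecutive terms of such a
progression, the squared deviations from the mean add up to
$n(n^2-1)/(12m^2)$. Thus \eqref{e:norms} gives
$\|\xi_{j-1}\|=\gamma_0$ and $\|Q_{i_j}\xi_{j-1}\|=\gamma_1$. The other
$2m$ vectors $\xi_{j-1}$ do not depend on $q$. Letting $\eps\to0$ and
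then $q\to+\infty$ in \eqref{e:sym}, we obtain
\begin{equation}
\label{e:upper}
\varlimsup_{\eps\to0}\frac{\bN(\eps)}{\eps}\leq\gamma_0
\quad\text{and}\quad
\varlimsup_{\eps\to0}\frac{\bP(\eps)}{\eps}\leq\frac{\gamma_1}{2}.
\end{equation}
\end{example}

\begin{remark}
These sweeps are long, and \eqref{e:upper} is an asymptotic statement
for fixed $m$. They can be shortened, since \eqref{e:mean} remains true
when $\pi$ runs through a doubly transitive group. If $m$ is a prime
power, $m(m-1)$ blocks therefore suffice.
\end{remark}

\subsection{Polygonal paths and the lower bound}

The following lemma underlies all of our lower bounds. Its proof
combines a count of level crossings with the classical comparison
between Gini's mean difference and the standard deviation.

\begin{lemma}
\label{l:pot}
There exists a positively homogeneous Lipschitz function
$W_0\colon V\to\RR$ such that, for all $\xi=\sum_ku_kv_k\in V$,
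$i\in I$, and $\tau\geq0$,
\begin{equation}
\label{e:W0}
W_0(\xi+\tau v_i)-W_0(\xi)+\gamma_0\tau\leq\|\xi\|.
\end{equation}
If $m\geq3$, there exists likewise a positively homogeneous Lipschitz
function $W_1$ such that
\begin{equation}
\label{e:W1}
W_1(\xi+\tau v_i)-W_1(\xi)+\gamma_1\tau\leq\|Q_i\xi\|,
\end{equation}
and such that the left-hand side of \eqref{e:W1} is zero whenever
$u_i+\tau\leq\min_{k\neq i}u_k$ or $u_i\geq\max_{k\neq i}u_k$.
\end{lemma}
\begin{proof}
Let $n=m$ in the first case and $n=m-1$ in the second. Set
$g(l)=l(n-l)$ and $G(l)=\sum_{0\leq l'<l}g(l')$. In both cases,
$G(m)=n(n^2-1)/6$. For $u\in\RR^m$, $J\subset I$, and $a\in\RR$, let
$\nu_J(a)$ be the number of indices $k\in J$ such that $u_k>a$, and
define
\begin{equation}
F(u)=\int_\RR\Big(G\big(\nu_I(a)\big)-\frac{G(m)}{m}\nu_I(a)\Big)da.
\end{equation}
The integrand is bounded and vanishes outside
$[\min_ku_k,\max_ku_k]$. The function $F$ is positively homogeneous,
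and it is unchanged when a constant is added to all the $u_k$. It is
thus a function of $\xi$. Replacing $u_i$ by $u_i+\tau$ increases
$\nu_I$ by $1$ on $\left[u_i,u_i+\tau\right[$ and does not affect it
elsewhere. Hence $F$ is Lipschitz and
\begin{equation}
\label{e:incr}
F(\xi+\tau v_i)-F(\xi)+\frac{G(m)}{m}\tau
=\int_{u_i}^{u_i+\tau}g\big(\nu_I(a)\big)da.
\end{equation}
Let $J=I$ in the first case and $J=I\smallsetminus\{i\}$ in the second.
Then $J$ has $n$ elements and $\nu_I=\nu_J$ on
$\left[u_i,+\infty\right[$. Moreover, $g(\nu_J(a))$ is the number of
pairs $\{k,l\}\subset J$ whose coordinates are separated by the level
$a$. In the second case, this shows that \eqref{e:incr} vanishes under
the stated conditions. Now sort $(u_k)_{k\in J}$ as
$u_{(1)}\leq\cdots\leq u_{(n)}$. The right-hand side of \eqref{e:incr}
is at most
\begin{align}
\int_\RR g\big(\nu_J(a)\big)da
&=\sum_{\{k,l\}\subset J}|u_k-u_l|
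=\sum_{r=1}^n(2r-n-1)(u_{(r)}-\bar u_J)\nonumber\\
&\leq\Big(2G(m)\sum_{k\in J}(u_k-\bar u_J)^2\Big)^{1/2},
\end{align}
because $\sum_{r=1}^n(2r-n-1)^2=2G(m)$. Set
$\chi=\sqrt{2G(m)(m-1)/m}$. By \eqref{e:norms}, the last bound equals
$\chi\|\xi\|$ in the first case and $\chi\|Q_i\xi\|$ in the second.
Finally,
\begin{equation}
\frac{G(m)}{m\chi}=\sqrt{\frac{n(n^2-1)}{12m(m-1)}}
\end{equation}
equals $\gamma_0$ if $n=m$ and $\gamma_1$ if $n=m-1$. Thus $F/\chi$ has
the required properties.
\end{proof}

Henceforth, $\ell$ denotes a common Lipschitz constant of these
functions. It depends on $m$ only.

\begin{remark}
Consider a closed polygonal path whose edges are positive multiples of
the vectors $v_i$. Summing \eqref{e:W0} shows that the mean distance
from any point to its vertices is at least $\gamma_0$ times the mean
length of its edges. By \eqref{e:W1}, the same holds with $\gamma_1$
for the distances to the lines which carry the edges. The middle rounds
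of Example~\ref{ex:opt} achieve equality in both inequalities.
\end{remark}

\begin{theorem}
\label{t:1}
For every $\eps\in\left]0,1\right[$,
$\bN(\eps)\geq\gamma_0\eps/(1+\ell\eps)$. Moreover,
\[
\lim_{\eps\to0}\frac{\bN(\eps)}{\eps}=\sqrt{\frac{m+1}{12}}.
\]
\end{theorem}
\begin{proof}
In view of \eqref{e:upper}, it is enough to prove the first assertion.
Let $S$ be an $\eps$-sweep and let $\HH=V\times\RR$. Given
$w=(w',w'')\in\HH$, define nonexpansive operators by
\begin{equation}
\label{e:fam1}
(\forall i\in I)\quad T_i\colon(\xi,s)\mapsto(v_i,\|\xi\|)+w.
\end{equation}
Then $\Fix T=\{(w',\|w'\|+w'')\}$, $\sigma=1$, and $T0=w$. Set
$t=1-\prod_j(1-\lambda_j)>0$. The first component of $R_S0$ is the sum
of $tw'$ and a vector independent of $w$. The second is the sum of
$tw''$ and a function of $w'$. We can therefore choose $w$ so that
$R_S0=0$, and then $\bN(S)\geq\|w\|$.

Set $\Psi(\xi,s)=s-\eps W_0(\xi)$. Let $x=(\xi,s)$,
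$\lambda\in\left[\eps,1\right[$, and
$x^+=(\xi^+,s^+)=(1-\lambda)x+\lambda T_ix$. Applying \eqref{e:W0} at
the point $(1-\lambda)\xi$ with $\tau=\lambda$, we get
\begin{equation}
W_0(\xi^+)\leq(1-\lambda)W_0(\xi)+\|\xi\|-\gamma_0\lambda
+\ell\lambda\|w\|.
\end{equation}
Since $s^+\geq(1-\lambda)s+\eps\|\xi\|-\lambda\|w\|$, it follows that
\begin{equation}
\label{e:lyap}
\Psi(x^+)\geq(1-\lambda)\Psi(x)
+\lambda\big(\gamma_0\eps-(1+\ell\eps)\|w\|\big).
\end{equation}
If we had $(1+\ell\eps)\|w\|<\gamma_0\eps$, then $\Psi$ would be
strictly positive after each step of the sweep started at $0$. This
contradicts $\Psi(R_S0)=\Psi(0)=0$.
\end{proof}

\begin{remark}
The obstruction is not due to periodicity. Take $w=0$ in
\eqref{e:fam1}, so that $\Fix T=\{0\}$, and let
$x_{n+1}=x_n-\lambda_nA_{i_n}x_n$. The indices $i_n$ and the parameters
$\lambda_n\in\left[\eps,1\right[$ may be chosen in any way, with full
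knowledge of the operators. Then \eqref{e:lyap} gives
$\varliminf\Psi(x_n)\geq\gamma_0\eps$, and hence
$\varliminf d_{\Fix T}(x_n)\geq\gamma_0\eps/(1+\ell\eps)$.
\end{remark}

\section{Optimal bias for projection operators}
\label{s3}

A projector is constant along each normal ray. This is the reason for
the operators $Q_i$ in \eqref{e:sym}, and for two sets it allows us to
remove the bias altogether. The next fact is a variant of the
computation of two-set cycles in \cite[Section~3]{BCC}.

\begin{proposition}
\label{p:two}
Suppose that $m=2$ and $0<\eps<1/2$. Then $\bP(\eps)=\bA(\eps)=0$.
\end{proposition}
\begin{proof}
Set $\lambda=\eps/(1-\eps)$ and $S=((1,\lambda),(2,\eps))$. Let
$x\in\Fix R_S$, and set $p_1=T_1x$, $y=x+\lambda(p_1-x)$, and
$p_2=T_2y$. The equation $x=(1-\eps)y+\eps p_2$ reduces to
$x=(p_1+p_2)/2$. Hence $y-p_2=(1+\lambda)(x-p_2)$, so that $x$ lies on
the segment $[p_2,y]$. Thus $T_2x=p_2$ and $Tx=x$.
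\end{proof}

\subsection{First-order barrier for closed convex sets}

The operators \eqref{e:fam1} are not projectors. We shall replace them
by projectors onto slightly tilted second-order cones, which also
convert a horizontal displacement into a vertical one.

\begin{theorem}
\label{t:2}
We have
\[
\lim_{\eps\to0}\frac{\bP(\eps)}{\eps}=\sqrt{\frac{m-2}{48}}.
\]
The limit is the same if only polytopes in $\RR^m$ are allowed.
\end{theorem}
\begin{proof}
By \eqref{e:upper} and Proposition~\ref{p:two}, it remains to prove the
lower bound for $m\geq3$. Let $\HH=V\times\RR$, identify $V$ with
$V\times\{0\}$, and set $e=(0,1)$. For $w\in\HH$ and $i\in I$, write
$p_i=v_i+w$. If $\|w\|\leq1/2$, the linear operator
$M_i^w=\Id+\scal{\cdot}{v_i}w$ is invertible, and we define
\begin{equation}
K_i^w=M_i^w\menge{(\xi,s)\in\HH}{\|Q_i\xi\|\leq s},\qquad
C_i^w=\menge{x\in K_i^w}{\scal{x}{p_i}\geq\|p_i\|^2}.
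\end{equation}
The closed convex cone $K_i^w$ contains the line $\RR p_i$. Hence it is
the orthogonal sum of this line and of $K_i^w\cap p_i^\perp$. It
follows that $C_i^w$ is a cone with apex $p_i$ and that
\begin{equation}
\label{e:proj}
P_{C_i^w}x=x+\max\Big\{0,1-\frac{\scal{x}{p_i}}{\|p_i\|^2}\Big\}p_i
+D_i^wx,\quad\text{where}\quad D_i^w=P_{K_i^w}-\Id.
\end{equation}
The operator $D_i^w$ is positively homogeneous, and it is constant on
lines parallel to $p_i$. Furthermore, $(w,x)\mapsto D_i^wx$ is
continuous, since $K_i^w$ varies continuously with $w$ in the
Painlev\'e--Kuratowski sense.

We extend the family to all $w\in\HH$ by letting $T_i^w$ be the
projector onto
\begin{equation}
\begin{cases}
C_i^w,&\text{if}\;\;\|w\|\leq1/4;\\
C_i^w\cap B\big(p_i;\frac{1-2\|w\|}{4\|w\|-1}\big),
&\text{if}\;\;1/4<\|w\|<1/2;\\
\{p_i\},&\text{if}\;\;\|w\|\geq1/2.
\end{cases}
\end{equation}
In the middle case, $T_i^w$ is the projector onto the cone followed by
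the projector onto the ball. Thus $(w,x)\mapsto T_i^wx$ is continuous
on $\HH\times\HH$, and $T_i^w0=p_i$ for every $w$. Let
$S=(i_j,\lambda_j)_{1\leq j\leq N}$ be an $\eps$-sweep, and let $R_S^w$
be the corresponding composition. We proceed in two steps.

\medskip
\noindent$\bullet$ \emph{There exists $w\in\HH$ such that $R_S^w0=0$
and $\bP(S)\geq\|w\|/\sqrt{1+\|w\|^2}$.}

Let $x_0=0,x_1,\ldots,x_N=R_S^w0$ be the successive points of the
sweep, and set $t_j=1-\prod_{l\leq j}(1-\lambda_l)$. For $t\in[0,1]$ we
have $T_i^w(tp_i)=p_i$, and therefore
$\|T_i^wx-w\|\leq\|x-tw\|+2$ for every $x\in\HH$. Since
\begin{equation}
x_j-t_jw=(1-\lambda_j)(x_{j-1}-t_{j-1}w)
+\lambda_j(T_{i_j}^wx_{j-1}-w),
\end{equation}
we obtain by induction $\|R_S^w0-t_Nw\|\leq2N$. The continuous map
$w\mapsto w-R_S^w0/t_N$ thus has bounded range, and Brouwer's theorem
provides $w$ such that $R_S^w0=0$.

Now replace the $i$th set by the convex hull of $p_i$ and of the points
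$T_i^wx_j$, $0\leq j\leq N$. This does not change the projections of
the points $x_j$. The new sets are polytopes, so that $\Fix T$ is
nonempty. In addition, $0\in\Fix R_S$, $T0=w$, and
$\sigma^2\leq(1/m)\sum_i\|p_i\|^2=1+\|w\|^2$. The claim follows.

\medskip
\noindent$\bullet$ \emph{Let $\theta\in\left]0,1\right[$. If $\eps$ is
below a threshold depending only on $\theta$ and $m$, and if
$\|w\|\leq\theta^2\gamma_1\eps/2$, then $R_S^w0\neq0$.}

Set $\kappa=\theta\eps/2$ and $\Psi(\xi,s)=s-\kappa W_1(\xi)$. This
function is $(1+\kappa\ell)$-Lipschitz. For $\eps$ small, we have
$\|w\|\leq1/4$ and $\delta=\kappa\gamma_1-(1+\kappa\ell)\|w\|>0$. We
first record three estimates. By \eqref{e:W1}, for every $y=(\xi,s)$
and $\tau\geq0$,
\begin{equation}
\label{e:a}
\Psi(y+\tau p_i)\geq\Psi(y)+\delta\tau-\kappa\|Q_i\xi\|.
\end{equation}
Next, set $\varphi_i(x)=\scal{D_i^wx}{e}-\kappa\ell\|D_i^wx\|$. Since
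$K_i^0\supset B(e;1/\sqrt2)$, we have $K_i^w\supset B(e;1/2)$ for
$\eps$ small. The vector $D_i^wx$ has nonnegative scalar product with
every element of $K_i^w$, so that
$\scal{D_i^wx}{e}\geq\|D_i^wx\|/2$. Hence, for $\eps$ small, all $x$
and $y$ in $\HH$, and $\lambda\geq\eps$,
\begin{equation}
\label{e:b}
\varphi_i(x)\geq0\quad\text{and}\quad
\Psi(y+\lambda D_i^wx)\geq\Psi(y)+\eps\varphi_i(x).
\end{equation}
Finally, $D_i^0(\xi,0)=(-Q_i\xi,\|Q_i\xi\|)/2$. By uniform continuity
on compact sets and by homogeneity, for $\eps$ small,
\begin{equation}
\label{e:c}
r=\|Q_i\xi\|>0,\quad\|\xi\|\leq2r,\quad|s|\leq2\kappa\ell r
\quad\Rightarrow\quad\varphi_i(\xi,s)>\theta r/2.
\end{equation}

The first step of the sweep takes $0$ to $\lambda_1p_{i_1}$, where
$\Psi>0$ by \eqref{e:a}. It is therefore enough to show that every step
preserves the inequality $\Psi>0$. Suppose that $\Psi(x)>0$. By
\eqref{e:proj}, the next point has the form
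$x^+=x+\tau p_i+\lambda D_i^wx$, with $\tau\geq0$ and
$\lambda\geq\eps$. If $\Psi(x+\tau p_i)>0$, then $\Psi(x^+)>0$ by
\eqref{e:b}. Otherwise, let $\tau_0\in\left]0,\tau\right]$ be the first
positive zero of $t\mapsto\Psi(x+tp_i)$, and write
$y=x+\tau_0p_i=(\xi,s)$ with $\xi=\sum_ku_kv_k$. We claim that
\begin{equation}
\label{e:pack}
\min_{k\neq i}u_k<u_i\leq\max_{k\neq i}u_k.
\end{equation}
If not, the last assertion of Lemma~\ref{l:pot} gives
$W_1(\xi-hv_i)=W_1(\xi)+\gamma_1h$ for small $h>0$. Then
$\Psi(y-hp_i)\leq-\delta h<0$, which contradicts the choice of
$\tau_0$.

It follows from \eqref{e:pack} and \eqref{e:norms} that
$r=\|Q_i\xi\|>0$ and $|\scal{\xi}{v_i}|\leq r$. Hence $\|\xi\|\leq2r$
and $|s|=\kappa|W_1(\xi)|\leq2\kappa\ell r$. Since $D_i^wx=D_i^wy$, we
deduce from \eqref{e:a}--\eqref{e:c} that
\begin{equation}
\Psi(x^+)\geq\Psi\big(y+(\tau-\tau_0)p_i\big)+\eps\varphi_i(y)
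>-\kappa r+\eps\theta r/2=0,
\end{equation}
as required.

\medskip
Together, the two steps give
$\varliminf_{\eps\to0}\bP(\eps)/\eps\geq\theta^2\gamma_1/2$, and we let
$\theta\to1$.
\end{proof}

\subsection{Second-order barrier for affine subspaces}

For affine operators, the first-order terms in \eqref{e:res2} are
linear, and for affine projectors they can be made to cancel. We show
that exactly one order is gained. The lower bound rests on a quadratic
drift of constant sign. This mechanism is familiar as an obstruction to
small-time controllability \cite{BM}, and its relation with the barrier
of \cite{She,Suz} is explained in \cite{BLM}. Since our sweeps are
neither short nor confined to a neighborhood of $\Fix T$, we need
subspaces for which it acts globally.

\begin{theorem}
\label{t:3}
Suppose that $m\geq3$. Then
\begin{equation}
10^{-5}(m-2)\leq\varliminf_{\eps\to0}\frac{\bA(\eps)}{\eps^2}
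\leq\varlimsup_{\eps\to0}\frac{\bA(\eps)}{\eps^2}\leq\frac{m}{12}.
\end{equation}
\end{theorem}
\begin{proof}
In this proof, the constants in $O(\cdot)$ depend on $m$ only.

\medskip
\noindent$\bullet$ \emph{Upper bound.}
Let $S$ be the $\eps$-sweep generated by the symmetrization of the
pattern $1,\ldots,m,m,\ldots,1$ with unit weights. Take a family in
$\mathcal A$ and $x\in\Fix R_S$. By Lemma~\ref{l:exp}, we may assume
that $\sigma>0$, and the vectors $h_i=A_ix/\sigma$ satisfy
$\sum_i\|h_i\|\leq m+O(\eps)$. The linear part $L_i$ of $A_i$ is an
orthogonal projector, and $L_ih_i=h_i$. Hence
\begin{equation}
X_i\colon\HH\times\RR\to\HH\times\RR\colon(y,r)\mapsto(L_iy+rh_i,0)
\end{equation}
is idempotent, with norm $O(1)$, and $\Id-\eps X_i=\exp(-tX_i)$ for
$t=-\ln(1-\eps)$. This operator acts on $(y,1)$ as $\Id-\eps A_i$ acts
on $x+\sigma y$. Consequently, the product of these exponentials along
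$S$ fixes $o=(0,1)$. Let $X$ and $L$ be the means of the $X_i$ and of
the $L_i$.

The symmetric Baker--Campbell--Hausdorff formula
\cite[Section~III.4]{HLW} states that, for bounded operators $Y$ and
$Z$ of small norm,
\begin{equation}
\label{e:bch}
e^Ye^{2Z}e^Y=\exp\big(2Y+2Z-\tfrac13[Y,[Y,Z]]+\tfrac23[Z,[Z,Y]]
+\cdots\big),
\end{equation}
where the omitted terms have degree at least five. By repeated
application, the block $\pi$ of $S$ yields
$\exp(-2tmX-t^3Z_\pi+O(t^5))$, where $Z_\pi$ is a fixed homogeneous Lie
polynomial of degree three evaluated at
$(X_{\pi(1)},\ldots,X_{\pi(m)})$. In the mean over $\pi$, the brackets
with three distinct indices cancel by antisymmetry, and there remains a
multiple of $\sum_{i,k}[X_k,[X_k,X_i]]$. Setting all but two of the
variables to zero, we read from \eqref{e:bch} that the coefficient is
$(-1/3+2/3)/2=1/6$. The commutators between the exponents of different
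blocks are $O(t^4)$. Thus the full product is $\exp(-2tm\,m!\,Y)$,
where
\begin{equation}
Y=X+\frac{t^2}{12}\sum_{k\in I}[X_k,[X_k,X]]+O(t^3)
=X+\frac{t^2}{6}\Big(mX^2-\sum_{k\in I}X_kXX_k\Big)+O(t^3).
\end{equation}
For $t$ small, a vector fixed by this exponential belongs to $\ker Y$.
Hence $Yo=0$. This gives first $Xo=O(t^2)$, that is,
$\sum_kL_kh_k=\sum_kh_k=O(t^2)$, and then
\begin{equation}
\frac{Ax}{\sigma}=\frac{t^2}{6}\sum_{k\in I}L_kLh_k+O(t^3)
=\frac{t^2}{6}\sum_{k\in I}L_k\big(L-\tfrac12\Id\big)h_k+O(t^3).
\end{equation}
Since $\|L-\Id/2\|\leq1/2$, we conclude that
$\bA(S)\leq m\eps^2/12+O(\eps^3)$.

\medskip
\noindent$\bullet$ \emph{Lower bound.}
Let $S$ be an $\eps$-sweep. If $S$ omits an index, then
$\bA(S)=+\infty$, as is seen by assigning a singleton to that index and
the whole space to the others. We therefore assume that every index
occurs. Set $a=10^{-3}$, $c=1-a$, and $\kappa=\sqrt{ac}$. In
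$\HH=V\times V\times V\times\RR$, consider the affine subspaces
\begin{equation}
C_i=(v_i,v_i,0,0)+\menge{\big(0,\sqrt a\,Q_ih,\sqrt c\,h,
\sqrt a\scal{v_i}{h}\big)}{h\in V}.
\end{equation}
The parametrization by $h$ is isometric, and its range is orthogonal to
$(v_i,v_i,0,0)$. Hence the projection $T_ix$ of $x=(\zeta,\xi,y,s)$
onto $C_i$ corresponds to $h=\sqrt a(Q_i\xi+sv_i)+\sqrt c\,y$, and the
equation $x'=T_ix-x$ reads
\begin{equation}
\label{e:ode}
\begin{cases}
\zeta'=-\zeta+v_i\\
\xi'=-\xi+v_i+aQ_i\xi+\kappa Q_iy\\
y'=-ay+\kappa(Q_i\xi+sv_i)\\
s'=-cs+\kappa\scal{v_i}{y}.
\end{cases}
\end{equation}
The mean of the $Q_i$ is $\mu\Id$, with $\mu=(m-2)/(m-1)$. Therefore
\begin{equation}
\label{e:A}
Ax=\big(\zeta,(1-a\mu)\xi-\kappa\mu y,ay-\kappa\mu\xi,cs\big).
\end{equation}
Since $a(1-a\mu)-\kappa^2\mu^2=a(1-a\mu-c\mu^2)>0$, $A$ is invertible.
Thus $\Fix T=\{0\}$ and $\sigma=\sqrt2$. A vector fixed by the linear
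part of $R_S$ has its norm preserved by every factor. It is then
parallel to every $C_i$, and it lies in $\ker A=\{0\}$. Hence $R_S$ has
a fixed point $x_0$. We may assume that $\|Ax_0\|\leq m\eps^2$, for
otherwise $\bA(S)\geq m\eps^2/\sqrt2$. Then $x_0=O(\eps^2)$.

The operator $\Id-\lambda A_i$ is the flow of \eqref{e:ode} at time
$-\ln(1-\lambda)\geq\lambda$. The cycle of $x_0$ therefore defines a
periodic solution of \eqref{e:ode} on $\RR$ with $x(0)=x_0$. The index
$i=i(t)$ is constant on consecutive intervals
$\left]t_{j-1},t_j\right[$ of length at least $\eps$, with $t_0=0$. By
periodicity, $\zeta(t)$ is a convex combination of the $v_i$, so that
$\|\zeta(t)\|\leq1$. We write $Q=Q_{i(t)}$ and, for a bounded function
$f$,
\begin{equation}
|f|_c^2=\int_{-\infty}^0e^{ct}\|f(t)\|^2dt.
\end{equation}

We first bound $|Q\zeta|_c$ from below. The function
$\eta(t)=e^t\zeta(t)$ satisfies $\eta'=e^tv_i$. Hence $Q\eta$ is
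constant on $\left]t_{j-1},t_j\right[$, and \eqref{e:W1} gives
\begin{equation}
W_1(\eta(t_j))-W_1(\eta(t_{j-1}))+\gamma_1(e^{t_j}-e^{t_{j-1}})
\leq\frac1\eps\int_{t_{j-1}}^{t_j}e^t\|Q\zeta(t)\|dt.
\end{equation}
Summing over $j\leq0$ and using Cauchy--Schwarz, we obtain
\begin{equation}
\label{e:low}
|Q\zeta|_c\geq\eps\big(\gamma_1+W_1(\zeta(0))\big)
=\gamma_1\eps+O(\eps^3).
\end{equation}

Next, we show that $|Q\zeta|_c$ controls $|\zeta|_c$. Define the cubic
form $\Gamma(\zeta)=\frac{(m-1)^2}{3m}\sum_k\scal{\zeta}{v_k}^3$. From
$\sum_k\scal{\zeta}{v_k}^2=m\|\zeta\|^2/(m-1)$ we derive
\begin{equation}
\scal{\nabla\Gamma(\zeta)}{v_i}=(m-2)\|\zeta\|^2-(m-1)\|Q_i\zeta\|^2.
\end{equation}
By \cite[Lemma~2.1]{Oku}, real numbers $r_1,\ldots,r_m$ with sum zero
satisfy
$\sum_kr_k^3\leq\frac{m-2}{\sqrt{m(m-1)}}(\sum_kr_k^2)^{3/2}$. Hence
$\Gamma(\zeta)\leq(m-2)\|\zeta\|^3/3\leq(m-2)\|\zeta\|^2/3$ along the
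solution, and Euler's identity yields
\begin{equation}
\Gamma(\zeta)'+c\Gamma(\zeta)
=\scal{\nabla\Gamma(\zeta)}{v_i}-(3-c)\Gamma(\zeta)
\geq\frac{c(m-2)}{3}\|\zeta\|^2-(m-1)\|Q\zeta\|^2.
\end{equation}
We multiply by $e^{ct}$ and integrate over $\left]-\infty,0\right]$.
Since $m\geq3$, this gives
\begin{equation}
\label{e:control}
|\zeta|_c^2\leq7|Q\zeta|_c^2+O(\eps^6).
\end{equation}

We now estimate the other components. If bounded functions satisfy
$f'=-\nu f+g$, then
\begin{equation}
\tfrac12\|f(0)\|^2+\big(\nu-\tfrac c2\big)|f|_c^2
=\int_{-\infty}^0e^{ct}\scal{f}{g}\,dt.
\end{equation}
When $|\nu-c/2|\geq1/4$, it follows that
$|f|_c\leq4|g|_c+2\|f(0)\|$. This applies to $s$, $y$, and $\xi-\zeta$,
with $\nu=c$, $a$, and $1$ respectively. Up to additive terms
$O(\eps^2)$, we get
\begin{equation}
|s|_c\leq4\kappa|y|_c,\qquad
|y|_c\leq4\kappa(|\xi|_c+|s|_c),\qquad
|\xi-\zeta|_c\leq4a|\xi|_c+4\kappa|y|_c.
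\end{equation}
Since $\kappa^2\leq a=10^{-3}$, we deduce, again up to $O(\eps^2)$,
that
\begin{equation}
\label{e:small}
|y|_c\leq5\kappa|\zeta|_c,\qquad|s|_c\leq20a|\zeta|_c,\qquad
|\xi-\zeta|_c\leq25a|\zeta|_c.
\end{equation}

Finally, set $\psi=\scal{\zeta}{y}-s/\kappa$. In its derivative the
terms $\scal{v_i}{y}$ cancel, and \eqref{e:ode} gives
\begin{equation}
\psi'+c\psi=\kappa\|Q\zeta\|^2+\kappa\scal{Q\zeta}{\xi-\zeta}
+\kappa s\scal{\zeta}{v_i}-2a\scal{\zeta}{y}.
\end{equation}
We integrate against $e^{ct}$, use \eqref{e:small}, and bound the terms
$O(\eps^2)|\zeta|_c$ by $a\kappa|\zeta|_c^2+O(\eps^4)$. With
\eqref{e:control} and \eqref{e:low}, this leads to
\begin{equation}
\psi(0)\geq\kappa\big(|Q\zeta|_c^2-56a|\zeta|_c^2\big)-O(\eps^4)
\geq\frac\kappa2|Q\zeta|_c^2-O(\eps^4)
\geq\frac\kappa2\gamma_1^2\eps^2-O(\eps^4).
\end{equation}
On the other hand, $\psi(0)=-s(0)/\kappa+O(\eps^4)$. In view of
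\eqref{e:A}, we conclude that
\begin{equation}
\bA(S)\geq\frac{\|Ax_0\|}{\sqrt2}\geq\frac{c|s(0)|}{\sqrt2}
\geq\frac{ac^2}{24\sqrt2}(m-2)\eps^2-O(\eps^4),
\end{equation}
uniformly in $S$. As $ac^2/(24\sqrt2)>10^{-5}$, the proof is complete.
\end{proof}

\begin{remark}
Every sweep is an $\eps$-sweep for all sufficiently small $\eps$.
Theorem~\ref{t:3} therefore implies that, for $m\geq3$, every sweep has
a fixed point which is not a least-squares solution for some family of
affine subspaces. Proposition~\ref{p:two} thus has no analogue beyond
two sets.
\end{remark}

\end{document}
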